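\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[numbers]{natbib}

\newcommand{\R}{\mathbb{R}}
\def\X{\mathbf{X}}
\def\Y{\mathbf{Y}}
\def\Z{\mathbf{Z}}
\def\Zh{\widehat{\mathbf{Z}}}
\def\S{\mathbf{S}}
\def\Sh{\widehat{\mathbf{S}}}
\def\H{\mathbf{H}}
\def\G{\mathbf{G}}
\def\E{\mathbf{E}}
\def\I{\mathbf{I}}
\def\h{\mathbf{h}}
\def\g{\mathbf{g}}
\def\one{\mathbf{1}}
\def\W{\mathcal{W}}
\def\Wh{\widehat{\mathcal{W}}}
\def\Rr{\mathcal{R}}
\newcommand{\mypar}[1]{\medskip\noindent{\bf #1.}}

\theoremstyle{definition}
\newtheorem{myDef}{Definition}
\newtheorem{myLem}{Lemma}
\newtheorem{myThm}{Theorem}
\newtheorem{myProp}{Proposition}

\title{Sharp Stability of Spatio-Temporal Graph Scattering\\ at Every Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spatio-temporal graph scattering transform (ST-GST) of Pan, Chen and Ortega is stable to graph perturbations, but its stability bound grows exponentially with the number of layers $L$, even when the frame bound is one. We find the true growth when time is a line graph on $T$ nodes and the temporal filters are band-pass wavelets. Such wavelets remove most of the energy from the scattering tree within $O(\log T)$ layers, whatever the spatial graph and the spatial filters are. When the wavelets have zero mean along the pooled axis, this gives a stability constant $O(\log T)$, uniformly in the depth and in the number of spatial nodes $N$. The perturbation may vary in time and may affect both graphs. For spatial pooling, the worst-case constant has exact order $\min\{L,N,\log T\}$, and the square root of this for tight wavelets in the original perturbation model. We also show that the joint design has no such guarantee: with the same tight wavelets, its constant at infinite depth is at least of order $\sqrt N$.
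\end{abstract}

\section{Introduction}

Skeleton sequences and sensor recordings are collections of time series attached to the nodes of a graph. ST-GST \citep{pan} turns such data into features by alternating spatial and temporal wavelets with the absolute value, and then averaging. The graph is seldom known exactly, so one needs to know how much the features move when it is wrong.

\mypar{The existing guarantee}
Let the spatial shift $\S_s$ be replaced by $\Sh_s=\S_s+\E^\top\S_s+\S_s\E$, where $\E$ has size $\epsilon$ and is nearly a multiple of the identity. For frame bound one, the main result of \citep[Theorem 2]{pan} states, to first order in $\epsilon$, that
\begin{equation}\label{eq:old}
\sqrt N\,\|\Phi(\X)-\widehat\Phi(\X)\|\le \epsilon CD\Big(\sum_{\ell<L}\ell^2J^\ell\Big)^{1/2}\|\X\|.
\end{equation}
Here $J=J_sJ_t$ is the number of filters per layer, $C$ bounds $|\lambda h_i'(\lambda)|$ for the spatial kernels, and $D$ bounds the temporal kernels. Known techniques remove the factor $J^\ell$ (Section~\ref{sec:related}), but they leave a constant that is unbounded for deep networks on large graphs. They treat the temporal filters merely as bounded operators.

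\mypar{The role of time}
We show that the temporal wavelets control the sensitivity to \emph{spatial} errors. A fractional measure of roughness in time decreases by a fixed factor at each layer. Spatial filters cannot restore it, since they act identically at all time stamps. Errors can therefore accumulate over only $O(\log T)$ layers.

Our contributions are the following.

$\bullet$ For band-pass wavelets on the line graph, and wavelets with zero mean along the pooled axis, we replace the right side of (\ref{eq:old}) by $O(\epsilon C\sqrt{J_s}\log T)\|\X\|$. The bound holds up to infinite depth, on every spatial graph, and with a controlled remainder in $\epsilon$. It follows from a theorem on arbitrary small perturbations of the layer (Theorems~\ref{thm:main} and~\ref{thm:relative}).

$\bullet$ We prove matching lower bounds. With spatial pooling, the optimal constant has order $\min\{L,N,\log T\}$ in general, and its square root for tight spatial wavelets under the perturbations of \citep{pan} (Theorem~\ref{thm:lower}). Without the zero-mean condition, a depth-free bound survives with a logarithmic loss that cannot be removed.

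$\bullet$ We prove that the separable design can be more stable than the joint design by an unbounded factor (Proposition~\ref{prop:joint}). In \citep{pan} it was preferred for its flexibility, cost and accuracy.

\section{Related Work}\label{sec:related}

\mypar{Stability of graph scattering}
The perturbation model and the path-by-path argument behind (\ref{eq:old}) come from \citep{gamastab}. Estimating a whole layer at once avoids counting paths \citep{gamadiff,perlmutter,koke}. The bound of \citep{koke} is uniform in depth when the squared frame bound is at most $1/2$, and exponential when it is one. Zou and Lerman \citep{zou} treat infinite depth through energy decay, at a rate that deteriorates with the size of the graph. Applied to ST-GST with zero-mean spatial wavelets, these ideas give a constant of order $\min\{L,N\}$. This is the baseline that we improve.

\mypar{Energy propagation}
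Mallat \citep{mallat} bounded deformation errors by the sum of the norms of all layers. He also introduced the demodulation argument showing that the modulus moves energy to low frequencies. Waldspurger \citep{waldspurger} proved exponential decay on the real line, and the conference version of her result needs no analyticity of the wavelets. Further rates appear in \citep{wiatowski,fuhr,getter}. Getter and Trapasso \citep{gettertrapasso} sum Euclidean deformation errors over all layers by means of a one-step contraction of a Sobolev norm. Our Lemma~\ref{lem:contract} belongs to this line of work. We add a contraction on a finite line graph that survives arbitrary spatial mixing between layers, and we derive its sharp consequences for graph perturbations.

\mypar{Spatio-temporal architectures}
Stability bounds for trainable space-time networks are given in \citep{hadou,sabbaqi}; they grow with the depth. A sheaf-valued scattering transform that contains ST-GST as a special case appears in \citep{sheaf}. We know of no earlier result in which wavelets along one axis give depth-uniform stability for arbitrary filters along another.

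\section{Spatio-Temporal Graph Scattering Transform}

\subsection{Filtering, scattering and pooling}

A signal is a matrix $\X\in\R^{N\times T}$ with $T\ge2$. The norm $\|\cdot\|$ is Euclidean for vectors, matrices and families of matrices, and $\|\cdot\|_2$ is the operator norm. The spatial bank $\{\H_i\}_{i=1}^{J_s}$ and the temporal bank $\{\G_j\}_{j=1}^{J_t}$ consist of real matrices with
\begin{equation}\label{eq:frame}
\sum_i\|\H_i x\|^2\le\|x\|^2,\qquad \sum_j\|\G_j f\|^2\le\|f\|^2 .
\end{equation}
This is a normalization. If the upper frame bounds are $B_1$ and $B_2$, dividing the filters by them multiplies layer $\ell$ by $(B_1B_2)^{-\ell}$, and our results apply to the features weighted in this way. In particular, we never rely on damping by a frame bound below one.

Set $\W\Z=(\H_i\Z\G_j^\top)_{i,j}$ and $\Rr\Z=|\W\Z|$, with the absolute value taken entrywise. Both maps act on families of signals member by member. By (\ref{eq:frame}), $\|\W\|_2\le1$ and $\Rr$ is nonexpansive. Layer $\ell$ of the scattering tree is the family $\Z_\ell=\Rr^\ell\X$. The feature map is $\Phi(\X)=(U(\Z_\ell))_{0\le\ell<L}$, where $2\le L\le\infty$.

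The pooling $U$ averages over space, over time, or over both. Let $n\in\{N,T,NT\}$ be the number of entries in each average. Let $\Pi$ be the orthogonal projection that replaces each entry by its average, so that $\sqrt n\|U(\Z)\|=\|\Pi\Z\|$. The pooling is \emph{orthogonal to the wavelets} if $\W\Pi=0$.

A perturbed layer is any linear map $\Wh$ with the same domain and codomain as $\W$. It defines $\Zh_\ell$ and $\widehat\Phi$ in the same way. We study
\[
d(\X)=\sqrt n\,\|\Phi(\X)-\widehat\Phi(\X)\|=\Big(\sum_{\ell<L}\|\Pi(\Z_\ell-\Zh_\ell)\|^2\Big)^{1/2},
\]
which for spatial pooling is the left side of (\ref{eq:old}).

\subsection{Temporal graph wavelets}

The temporal graph is the line graph joining consecutive time stamps. Its shift $\S_t$ is one quarter of its combinatorial Laplacian. Thus $\I-\S_t$ is the symmetric lazy random walk, which differs from the walk in the experiments of \citep{pan} only at the two ends. The eigenvalues of $\S_t$ are
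\[
\lambda_k=\sin^2(\omega_k/2),\qquad \omega_k=\pi k/T,\qquad 0\le k<T,
\]
with eigenvectors $t\mapsto\cos(\omega_k(t-\frac12))$. We take $\G_j=g_j(\S_t)$.

\begin{myDef}
Let $K\ge1$. The temporal bank is \emph{$K$-band-pass} if $g_j(0)=0$ for all $j$, and there are centers $\mu_j\in(0,1]$ such that
\begin{equation}\label{eq:bp}
\sum_j g_j(\lambda)^2\max\big\{\lambda/\mu_j,\ (\mu_j/\lambda)^{3/2}\big\}\le K
\end{equation}
at every nonzero eigenvalue $\lambda$. Its \emph{longest time scale} is $\tau=\min\{T,\max_j\mu_j^{-1/2}\}$.
\end{myDef}

No smoothness or lower frame bound is required. The definition covers every bank in which $g_j$ is supported in $[\mu_j,K\mu_j]$. It also covers the geometric wavelets used in \citep{pan}, with an absolute constant $K$ (Appendix~\ref{app:wavelets}). For these dyadic wavelets, $\log(2\tau)$ has order $\min\{\log T,J_t\}$.

For a band-pass bank, temporal and global pooling are always orthogonal to the wavelets. Spatial pooling is orthogonal to them when $\H_i\one=0$ for all $i$, as for wavelets of a combinatorial graph Laplacian.

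\section{Theoretical Analysis}

In this section the temporal bank is $K$-band-pass. This assumption is not made in (\ref{eq:old}), and Section~\ref{sec:lower} shows that it cannot simply be dropped. Unless stated otherwise, the $\H_i$ are arbitrary matrices satisfying (\ref{eq:frame}), so the spatial graph may be directed. All proofs are in Appendix~\ref{app:proofs}.

We measure roughness in time by $Q(\Z)=\|\Z\S_t^{1/8}\|^2$, summed over the members of a family.

\begin{myLem}\label{lem:contract}
With $\eta=1/(216K^5)$, every signal satisfies
\[
Q(\Rr\Z)\le(1-\eta)\,Q(\Z).
\]
If each $g_j$ is supported in $[\mu_j,K\mu_j]$, one can take $\eta=1/(8K)$.
\end{myLem}

\subsection{Effective depth of the scattering tree}

The \emph{effective depth} $m$ is the least integer such that $\|\Rr^m\X\|\le\frac14\|\X\|$ for all $\X$.

\begin{myThm}\label{thm:energy}
For all $\ell\ge1$,
\begin{equation}\label{eq:decay}
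\|\Z_\ell\|^2\le\sqrt{K\tau}\,(1-\eta)^{\ell-1}Q(\X)\le\sqrt{K\tau}\,(1-\eta)^{\ell-1}\|\X\|^2 .
\end{equation}
Hence $m\le1+\lceil\eta^{-1}\ln(16\sqrt{K\tau})\rceil$. If $\H_i\one=0$ for all $i$, then also $m\le3N+1$.
\end{myThm}

Put $M=\min\{L,m\}$. By Theorem~\ref{thm:energy} there is a constant $c_K$, depending only on $K$, such that
\begin{equation}\label{eq:Lambda}
M\le c_K\Lambda,\qquad
\Lambda=\begin{cases}\min\{L,\ N,\ \log_2(2\tau)\}&\text{if }\H_i\one=0\text{ for all }i,\\
\min\{L,\ \log_2(2\tau)\}&\text{otherwise.}\end{cases}
\end{equation}
In every case $\Lambda\le\log_2(2T)$.

\subsection{Stability to general perturbations}

\begin{myThm}\label{thm:main}
Suppose that $\|\Wh-\W\|_2\le\delta$, where $0<\delta\le1/(5M)$. Then the following hold for every $\X$.
\begin{itemize}
\item[(a)] Every layer $\ell<L$ satisfies $\|\Z_\ell-\Zh_\ell\|\le3M\delta\|\X\|$.
\item[(b)] If the pooling is orthogonal to the wavelets, then
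\[
d(\X)\le3M\delta\|\X\|\le 3c_K\Lambda\,\delta\,\|\X\| .
\]
\item[(c)] For any of the three poolings, with $\ell_\delta=1+\lceil\eta^{-1}\ln(\sqrt{K\tau}/\delta^2)\rceil$,
\[
d(\X)\le11M\delta\sqrt{\min\{L,\ell_\delta\}}\;\|\X\| .
\]
\end{itemize}
In (a) and (b), the factor $3M$ can be replaced by $c_K'\log_2(2+\tau\nu)$, where $\nu=\|\X\S_t^{1/2}\|/\|\X\|$ and $c'_K$ depends only on $K$.
\end{myThm}

The perturbed layer need not be separable or band-pass, and it need not have frame bound one. Both graphs may therefore change, and the spatial graph may change differently at each time stamp. If the columns of $\X$ are $T$ equispaced samples of a fixed nonzero $C^1$ motion, then $T\nu$ stays bounded as $T$ grows. For such inputs the stability constant is also independent of the sampling rate, although the admissible range of $\delta$ still depends on $M$.

\subsection{Stability to relative perturbations of the spatial graph}

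We return to the model of (\ref{eq:old}). Let $\S_s$ be symmetric and $\H_i=h_i(\S_s)$, where $\h=(h_i)_i$ has a locally Lipschitz derivative. This includes the polynomial filters of \citep{pan}. Put
\[
\overline C=\sup_{|\lambda|\le2\|\S_s\|_2}\|\lambda\h'(\lambda)\|\le\sqrt{J_s}\,C .
\]

\begin{myThm}\label{thm:relative}
Let $0<\epsilon\le\frac12$. Let $\E$ be symmetric, with eigenvalues satisfying $|\alpha_1|\le\dots\le|\alpha_N|\le\epsilon/2$ and $|\alpha_i-\alpha_N|\le\epsilon|\alpha_N|$. Let $\Wh$ use the filters $h_i(\Sh_s)$, where $\Sh_s=\S_s+\E\S_s+\S_s\E$. There is a constant $\kappa$, depending only on $\h$ and $\|\S_s\|_2$, such that
\[
\|\Wh-\W\|_2\le\delta_\epsilon:=\overline C\epsilon+\kappa\epsilon^2 .
\]
Suppose that the pooling is orthogonal to the wavelets and that $\delta_\epsilon\le1/(5c_K\Lambda)$. Then
\begin{equation}\label{eq:new}
d(\X)\le3c_K\Lambda\,\delta_\epsilon\|\X\| .
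\end{equation}
Suppose in addition that the spatial wavelets are tight, in the sense that $\|\h(a\lambda)\|=1$ for every nonzero eigenvalue $\lambda$ of $\S_s$ and all $|a-1|\le\epsilon$. Then
\begin{equation}\label{eq:newtight}
d(\X)\le\big(2\sqrt{c_K\Lambda}\;\delta_\epsilon+3c_K\Lambda\kappa\epsilon^2\big)\|\X\| .
\end{equation}
\end{myThm}

Thus the exponential factor in (\ref{eq:old}) becomes $O(\log T)$, or $O(\sqrt{\log T})$ for tight wavelets. The bound (\ref{eq:new}) also holds when a different $\E$ is used at each time stamp, with the spatial filters applied after the temporal ones. If the pooling is not orthogonal to the wavelets, Theorem~\ref{thm:main}(c) applies with $\delta=\delta_\epsilon$.

\section{Lower Bounds}\label{sec:lower}

All examples below use spatial pooling and the perturbation $\E=-\frac\epsilon2\I$, so that $\Sh_s=(1-\epsilon)\S_s$. They therefore lie within the model of \citep{pan}. The spatial shift is $\S_s=\I-\frac1N\one\one^\top$, a Laplacian of the complete graph.

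\mypar{The orders $\Lambda$ and $\sqrt\Lambda$ are exact}
Write $\g(\omega)=(g_j(\sin^2(\omega/2)))_j$. Call a band-pass bank \emph{$K'$-regular} if $\g$ is $C^2$ on $\R$ and
\[
\|\g\|\le1,\qquad \omega^2\|\g''(\omega)\|\le K'\ \ (0<\omega\le\pi),\qquad \|\g(\omega_k)\|=1\ \ (2T/\tau\le k<T).
\]
Meyer-type wavelets are band-pass and regular with absolute constants, and they have $\tau=T$ when enough scales are used (Appendix~\ref{app:wavelets}).

\begin{myThm}\label{thm:lower}
For each $K'$ there are $c,\tau_0>0$ with the following property. Take any $K'$-regular temporal bank with $\tau\ge\tau_0$, any $N\ge4$ and any $2\le L\le\infty$. Take any $C^1$ spatial kernels with $\h(0)=0$ and $\|\h(1)\|=1$, and put $\gamma=\|\h'(1)\|$ and $\beta=\langle\h(1),\h'(1)\rangle$. Then $\|\Wh-\W\|_2\le\gamma\epsilon+o(\epsilon)$, and some $\X$ with $\|\X\|=1$ satisfies
\[
\liminf_{\epsilon\downarrow0}\frac{d(\X)}{\epsilon}\ge c\,\big(\gamma\sqrt\Lambda+|\beta|\Lambda\big),\qquad\Lambda=\min\{L,N,\log_2(2\tau)\}.
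\]
\end{myThm}

The single kernel $h(\lambda)=\lambda$ has $\beta=\gamma=1$. Hence Theorem~\ref{thm:main}(b) and (\ref{eq:new}) are sharp simultaneously in $L$, $N$ and $\tau$. Any tight spatial bank with $\h(0)=0$ and $\gamma\ne0$ shows the same for the leading term of (\ref{eq:newtight}).

\mypar{Orthogonal pooling is needed for a Lipschitz bound}
The factor $\sqrt{\log(1/\delta)}$ in Theorem~\ref{thm:main}(c) occurs already on very small graphs.

\begin{myProp}\label{prop:log}
Let $N=2$, $T=3$ and $L=\infty$. Take the single temporal filter $\G=\I-\frac13\one\one^\top$, which is $3$-band-pass, and the single spatial kernel $h(\lambda)=1-\lambda+\lambda^2$. There are $\X$ and $c>0$ such that $d(\X)\ge c\,\epsilon\sqrt{\ln(1/\epsilon)}$ for all small $\epsilon$.
\end{myProp}

\mypar{The joint design is less stable}
Joint ST-GST on the Cartesian product uses the filters $h_i(\S_s\otimes\I+\I\otimes\S_t)$. We define $d$ for it as before.

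\begin{myProp}\label{prop:joint}
Let $\h$ be smooth, with $\h(0)=0$, $\|\h\|\le1$, and $\|\h\|=1$ on $[\frac12,2]$. Let $N\ge4$ and $L=\infty$. For the joint design, some $\X$ with $\|\X\|\le1$ satisfies
\[
\liminf_{\epsilon\downarrow0}\frac{d(\X)}\epsilon\ge\frac14\|\h'(1)\|\sqrt N .
\]
If $T$ is even, $\X$ can be chosen with zero mean along both axes.
\end{myProp}

By (\ref{eq:newtight}), the separable design on the same graphs, with the same spatial kernels and band-pass temporal wavelets, has constant $O(\sqrt{\log T})$ for every $N$. The lower bound of Proposition~\ref{prop:joint} also holds for a separable design whose temporal bank is a tight frame on all of $\R^T$, that is, one that propagates its low-pass channel. So the hypotheses of (\ref{eq:old}) alone cannot give a bound uniform in both $L$ and $N$.

\section{Conclusions}

Band-pass wavelets in time limit the effective depth of separable ST-GST to $O(\log T)$ on every spatial graph. This replaces an exponential stability bound by one that is uniform in depth and graph size, and has the optimal order when the pooling is orthogonal to the wavelets. The joint design does not share this property. Our results concern orders of growth: the constant $c_K$ is large, and we claim no numerical gain for shallow networks. We have not determined the optimal joint dependence on $\tau$ and $\delta$ in Theorem~\ref{thm:main}(c).

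\begin{thebibliography}{99}\small

\bibitem{fuhr} H.~F\"uhr and M.~Getter. Energy propagation in scattering convolution networks can be arbitrarily slow. arXiv:2406.05121, 2024.

\bibitem{fujiwara} A.~Fujiwara and H.~Imai. A fibre bundle over manifolds of quantum channels and its application to quantum statistics. \emph{J. Phys. A}, 41:255304, 2008.

\bibitem{gamastab} F.~Gama, J.~Bruna, and A.~Ribeiro. Stability of graph scattering transforms. In \emph{NeurIPS}, 2019.

\bibitem{gamadiff} F.~Gama, A.~Ribeiro, and J.~Bruna. Diffusion scattering transforms on graphs. In \emph{ICLR}, 2019.

\bibitem{gao} F.~Gao, G.~Wolf, and M.~Hirn. Geometric scattering for graph data analysis. In \emph{ICML}, 2019.

\bibitem{getter} M.~Getter. Universal admissibility for scattering transforms. arXiv:2608.18064, 2026.

\bibitem{gettertrapasso} M.~Getter and S.~I. Trapasso. The stability landscape in wave-packet scattering: geometric rigidity and sharp Sobolev thresholds. arXiv:2607.21578, 2026.

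\bibitem{hadou} S.~Hadou, C.~I. Kanatsoulis, and A.~Ribeiro. Space-time graph neural networks. arXiv:2110.02880, 2021.

\bibitem{sheaf} \emph{Hilbert sheaf scattering transform}. arXiv:2612.28348, 2026.

\bibitem{koke} C.~Koke and G.~Kutyniok. Graph scattering beyond wavelet shackles. In \emph{NeurIPS}, 2022. arXiv:2301.11456.

\bibitem{mallat} S.~Mallat. Group invariant scattering. \emph{Comm. Pure Appl. Math.}, 65(10):1331--1398, 2012.

\bibitem{pan} C.~Pan, S.~Chen, and A.~Ortega. Spatio-temporal graph scattering transform. In \emph{ICLR}, 2021. arXiv:2012.03363.

\bibitem{perlmutter} M.~Perlmutter, A.~Tong, F.~Gao, G.~Wolf, and M.~Hirn. Understanding graph neural networks with generalized geometric scattering transforms. arXiv:1911.06253.

\bibitem{sabbaqi} M.~Sabbaqi and E.~Isufi. Graph-time convolutional neural networks: architecture and theoretical analysis. arXiv:2206.15174, 2022.

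\bibitem{stein} E.~M. Stein. Note on singular integrals. \emph{Proc. Amer. Math. Soc.}, 8:250--254, 1957.

\bibitem{waldspurger} I.~Waldspurger. Exponential decay of scattering coefficients. In \emph{SampTA}, 2017. Earlier report: arXiv:1605.07464.

\bibitem{wiatowski} T.~Wiatowski, P.~Grohs, and H.~B\"olcskei. Energy propagation in deep convolutional neural networks. \emph{IEEE Trans. Inform. Theory}, 64, 2018.

\bibitem{zou} D.~Zou and G.~Lerman. Graph convolutional neural networks via scattering. \emph{Appl. Comput. Harmon. Anal.}, 49(3):1046--1074, 2020.

\end{thebibliography}

\appendix

\section{Examples of Temporal Wavelets}\label{app:wavelets}

\mypar{Geometric wavelets}
The kernels of \citep{gao} are $g_j(\lambda)=(1-\lambda)^{2^{j-1}}-(1-\lambda)^{2^j}$ for $1\le j\le J_t$. Take $\mu_j=2^{1-j}$ and $u=\lambda/\mu_j$. Then $0\le g_j(\lambda)\le ue^{-u}$. The $j$th term of (\ref{eq:bp}) is therefore at most $u^{1/2}$ if $u\le1$, and at most $u^3e^{-2u}\le1/u$ if $u>1$. Since $u$ doubles with $j$, the sum is less than $6$.

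The eigenvalue $\lambda_{\lfloor T/2\rfloor}$ lies in $[\frac14,\frac12]$, where $g_1\ge\frac3{16}$. So the optimal upper frame bound is at least $\frac3{16}$. Even after division by this bound, the bank is $171$-band-pass for all $T$ and $J_t$.

\mypar{Meyer-type wavelets}
Fix a smooth function $\chi$, supported in $[\frac12,2]$, with $\sum_{j\in\mathbb Z}\chi(2^j\lambda)^2=1$ for $\lambda>0$. Let $g_j(\lambda)=\chi(2^{j-1}\lambda)$ and $\mu_j=2^{-j}$ for $1\le j\le J_t$. Then $g_j$ is supported in $[\mu_j,4\mu_j]$. Hence $K=4$, $\eta=\frac1{32}$ and $\tau=\min\{T,2^{J_t/2}\}$.

We have $\sum_jg_j^2=1$ on $[2^{1-J_t},1]$. This interval contains $\lambda_k$ whenever $k\ge2T/\tau$, because $\lambda_k\ge(k/T)^2$. The function $\lambda(\omega)=\sin^2(\omega/2)$ satisfies $(\lambda')^2\le\lambda$ and $|\lambda''|\le\frac12$. At most two kernels are active at any point, so the chain rule gives $\|\g''\|=O(1/\lambda)=O(\omega^{-2})$. The bank is thus $K'$-regular, with $K'$ depending only on $\chi$.

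\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:contract}}

We first treat one time series $f\in\R^T$. If $f_k$ are its coefficients in the orthonormal eigenbasis of $\S_t$, then
\[
Q(f)=\sum_kf_k^2\,q(\omega_k),\qquad q(\omega)=|\sin(\omega/2)|^{1/2}.
\]

\emph{Step 1: demodulation.} This step adapts the argument of \citep{mallat,waldspurger}. The binomial series gives $\lambda^{1/4}=1-\sum_{r\ge1}c_r(1-\lambda)^r$ on $[0,1]$, with $c_r>0$ and $\sum_r c_r=1$. Substituting $1-\lambda=(1+\cos\omega)/2$ gives
\[
q(\omega)=1-\sum_{s\ge0}b_s\cos(s\omega),\qquad b_s\ge0,\quad\sum_sb_s=1 .
\]
Extend $f$ to $\mathbb Z/2T\mathbb Z$ by $f(1-t)=f(t)$, and let $\rho_f(s)=\frac12\sum_{t\bmod 2T}f(t)f(t+s)$. The average of the shifts by $s$ and $-s$ multiplies the $k$th extended eigenvector by $\cos(s\omega_k)$. Hence
\[
\rho_f(s)=\sum_kf_k^2\cos(s\omega_k),\qquad Q(f)=\|f\|^2-\sum_sb_s\rho_f(s).
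\]
The extension commutes with the absolute value. So for every real $\xi$ we have $\rho_{|f|}(s)\ge|\rho_f(s)|\ge\rho_f(s)\cos(s\xi)$. It follows that
\begin{equation}\label{eq:demod}
Q(|f|)\le\sum_kf_k^2\,\frac{q(\omega_k-\xi)+q(\omega_k+\xi)}2 .
\end{equation}

\emph{Step 2: the gain at one frequency.} Let $x\in(0,\frac\pi2]$, $y\in[0,\frac\pi2]$ and $u=\sin^2y/\sin^2x$. Then
\[
\Big(\frac{q(2x-2y)+q(2x+2y)}2\Big)^2
=\frac{\max\{\sin x\cos y,\cos x\sin y\}+\sqrt{|\sin^2x-\sin^2y|}}2
\le q(2x)^2\psi(u)^2,
\]
where $\psi(u)^2=\frac12\big(\max\{1,\sqrt u\}+\sqrt{|1-u|}\big)$. For $u\le1$ we have $\psi(u)^2\le1-u/4$, so $\psi(u)\le1-u/8$. For $u\ge1$ we have $\psi(u)\le u^{1/4}\le(3+u)/4$. Since $3u\le2+2u^{3/2}$, in both cases
\begin{equation}\label{eq:psi}
\psi(u)\le1-\frac u8+\frac{u^{3/2}}4 .
\end{equation}

\emph{Step 3: summing over the temporal bank.} Let $0<\theta\le1$. Apply (\ref{eq:demod}) to $\G_jf$, choosing $\xi\in[0,\pi]$ with $\sin^2(\xi/2)=\theta\mu_j$. Since $g_j(0)=0$,
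\begin{equation}\label{eq:bank}
\sum_jQ(|\G_jf|)\le\sum_{k\ge1}f_k^2\,q(\omega_k)\sum_jg_j(\lambda_k)^2\,\psi(\theta\mu_j/\lambda_k).
\end{equation}
Fix $\lambda=\lambda_k>0$, and put $v_j=\mu_j/\lambda$ and $\Gamma=\sum_jg_j(\lambda)^2\le1$. The inequality $v\ge2/K-1/(K^2v)$ and (\ref{eq:bp}) give $\sum_jg_j(\lambda)^2v_j\ge(2\Gamma-1)/K$. By (\ref{eq:psi}) and (\ref{eq:bp}), the inner sum in (\ref{eq:bank}) is at most
\[
\Gamma-\frac{\theta(2\Gamma-1)}{8K}+\frac{K\theta^{3/2}}4\le1-\frac\theta{8K}+\frac{K\theta^{3/2}}4 ,
\]
because the left side increases with $\Gamma$. For $\theta=1/(9K^4)$ the right side equals $1-1/(216K^5)$.

If $g_j$ is supported in $[\mu_j,K\mu_j]$, take $\theta=1$ instead. Every active $v_j$ then lies in $[1/K,1]$, so the inner sum is at most $1-1/(8K)$. In both cases $\sum_jQ(|\G_jf|)\le(1-\eta)Q(f)$.

\emph{Step 4: the spatial bank.} Apply Step 3 to every row of every $\H_i\Z$. Then apply (\ref{eq:frame}) to the columns of $\Z\S_t^{1/8}$. This gives
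\[
Q(\Rr\Z)\le(1-\eta)\sum_i\|\H_i\Z\S_t^{1/8}\|^2\le(1-\eta)\,Q(\Z),
\]
as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:energy}}

Let $\lambda$ be a nonzero eigenvalue of $\S_t$, and put $\Gamma=\sum_jg_j(\lambda)^2$ and $\mu=\min_j\mu_j$. Since $\lambda\ge T^{-2}$, we have $\Gamma\le1\le\sqrt T\lambda^{1/4}$. By (\ref{eq:bp}) we also have $\Gamma\le K(\lambda/\mu)^{3/2}$, so $\Gamma\le\Gamma^{1/6}\le K^{1/6}(\lambda/\mu)^{1/4}$. Together these give $\Gamma\le\sqrt{K\tau}\,\lambda^{1/4}$, which is also true at $\lambda=0$. Hence
\[
\|\Rr\Z\|^2\le\sum_j\|\Z\G_j^\top\|^2\le\sqrt{K\tau}\,Q(\Z).
\]
Apply this to $\Z_{\ell-1}$ and use Lemma~\ref{lem:contract} $\ell-1$ times. Since $\|\S_t\|_2\le1$, this proves (\ref{eq:decay}) and the first bound on $m$.

The second bound uses the positivity argument of \citep{zou}. A nonnegative $z\in\R^N$ has $\langle z,\one\rangle^2\ge\|z\|^2$. If $\H_i\one=0$ for all $i$, then
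\[
\sum_i\|\H_iz\|^2\le\|z\|^2-\langle z,\one\rangle^2/N\le(1-1/N)\|z\|^2 .
\]
All layers from $\Z_1$ on are nonnegative. Therefore $\|\Z_{3N+1}\|^2\le e^{-3}\|\X\|^2\le\|\X\|^2/16$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Write $e_k=\|\Z_k-\Zh_k\|$ and $\Sigma=\sum_{k<M}\|\Z_k\|$. Note that $\Sigma\le M\|\X\|$.

\emph{The perturbed tree also loses its energy.} We have $e_0=0$ and $e_{k+1}\le(1+\delta)e_k+\delta\|\Z_k\|$. Since $(1+\delta)^M\le e^{1/5}\le\frac54$, it follows that $e_k\le\frac54\delta\Sigma$ for $k\le M$. Consequently
\[
e_M\le\tfrac14\|\X\|,\qquad\sum_{k<M}\|\Zh_k\|\le\Sigma+\tfrac54M\delta\Sigma\le\tfrac54\Sigma .
\]
If $L>m$, then $M=m$ and $\|\Zh_m\|\le\|\Z_m\|+e_m\le\frac12\|\X\|$. This holds for every input, so we may apply it to each member of $\Zh_k$. Thus
\begin{equation}\label{eq:half}
\|\Zh_{k+m}\|\le\tfrac12\|\Zh_k\|\qquad(k\ge0,\ L>m).
\end{equation}
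Whether or not $L>m$, we conclude that
\begin{equation}\label{eq:sum}
\sum_{k<L}\|\Zh_k\|\le\tfrac52\Sigma .
\end{equation}

\emph{Proof of (a).} As in \citep{mallat}, change one layer at a time:
\begin{equation}\label{eq:tele}
\Zh_\ell-\Z_\ell=\sum_{k=1}^\ell\big(\Rr^{\ell-k}\Zh_k-\Rr^{\ell-k}(\Rr\Zh_{k-1})\big),\qquad\|\Zh_k-\Rr\Zh_{k-1}\|\le\delta\|\Zh_{k-1}\| .
\end{equation}
Since $\Rr$ is nonexpansive, (\ref{eq:sum}) gives $e_\ell\le\frac52\delta\Sigma$ for $\ell<L$.

\emph{Proof of (b).} Since $\W=\W(\I-\Pi)$ and $\|\W\|_2\le1$,
\begin{equation}\label{eq:bessel}
\|\W\Y\|^2+\|\Pi\Y\|^2\le\|\Y\|^2 .
\end{equation}
Hence $\|\Rr\Y-\Rr\Y'\|^2+\|\Pi(\Y-\Y')\|^2\le\|\Y-\Y'\|^2$. Iterating gives
\[
\sum_{r\ge0}\|\Pi(\Rr^r\Y-\Rr^r\Y')\|^2\le\|\Y-\Y'\|^2 .
\]
Apply $\Pi$ to (\ref{eq:tele}), and regard the $k$th term as a sequence in $\ell$ that vanishes for $\ell<k$. Its Euclidean norm is at most $\delta\|\Zh_{k-1}\|$. The triangle inequality and (\ref{eq:sum}) give $d(\X)\le\frac52\delta\Sigma$.

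\emph{Proof of (c).} If $L\le\ell_\delta$, the claim follows from (a). Let $L>\ell_\delta$ and $\|\X\|=1$. By (\ref{eq:decay}), $\|\Z_{\ell_\delta}\|\le\delta\le\frac14$ for every such $\X$. So $m\le\ell_\delta$ and $M=m$. By (a), $\|\Zh_{\ell_\delta}\|\le4m\delta$. Using (\ref{eq:half}) and $(1+\delta)^m\le\frac54$, we get
\[
\sum_{\ell\ge\ell_\delta}\|\Zh_\ell\|^2\le m\cdot\tfrac{25}{16}\cdot\tfrac43\,\|\Zh_{\ell_\delta}\|^2\le\tfrac94m\|\Zh_{\ell_\delta}\|^2 .
\]
The same estimate holds for $\Z_\ell$. Using (a) for the layers below $\ell_\delta$,
\[
d(\X)\le3m\delta\sqrt{\ell_\delta}+\tfrac32\sqrt m\,(4m\delta+\delta)\le11m\delta\sqrt{\ell_\delta}.
\]

\emph{Dependence on the input.} Jensen's inequality gives $Q(\X)\le\sqrt\nu\,\|\X\|^2$. By (\ref{eq:decay}), for $\ell\ge1$,
\[
\|\Z_\ell\|\le\min\big\{1,\ (K\tau\nu)^{1/4}(1-\eta)^{(\ell-1)/2}\big\}\|\X\| .
\]
Summing gives $\frac52\Sigma\le c'_K\log_2(2+\tau\nu)\|\X\|$. Both (a) and (b) were proved with the bound $\frac52\delta\Sigma$, so the last claim follows. \qed

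\subsection{Proof of Theorem~\ref{thm:relative}}

We first give a condition under which the errors of different layers add in squares. A similar cancellation is known in the estimation of quantum channels \citep{fujiwara}.

\begin{myLem}\label{lem:sqrt}
Suppose that $\W\Pi=0$, that $\Wh^*\Wh=\W^*\W$, and that $\W^*\Wh$ is self-adjoint. Then $d(\X)\le2\sqrt M\,\|\Wh-\W\|_2\|\X\|$.
\end{myLem}

\begin{proof}
Let $\mathcal D=\Wh-\W$. The hypotheses give $\W^*\Wh=\W^*\W-\frac12\mathcal D^*\mathcal D$. Therefore
\[
\|\W\Z_\ell-\Wh\Zh_\ell\|^2=\|\W(\Z_\ell-\Zh_\ell)\|^2+\langle\mathcal D\Z_\ell,\mathcal D\Zh_\ell\rangle .
\]
The left side is at least $e_{\ell+1}^2$. Also $\|\Zh_\ell\|\le\|\X\|$, because $\|\Wh\|_2=\|\W\|_2\le1$. By (\ref{eq:bessel}),
\[
\|\Pi(\Z_\ell-\Zh_\ell)\|^2\le e_\ell^2-e_{\ell+1}^2+\|\mathcal D\|_2^2\,\|\Z_\ell\|\,\|\X\| .
\]
Sum over $\ell<L$, and use $e_0=0$ and $\sum_{\ell<L}\|\Z_\ell\|\le\min\{L,\frac43m\}\|\X\|$.
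\end{proof}

Put $a=1+2\alpha_N$ and $\mathbf F=\E-\alpha_N\I$. Then
\[
\Sh_s=a\S_s+\mathbf F\S_s+\S_s\mathbf F,\qquad|a-1|\le\epsilon,\qquad\|\mathbf F\|_2\le\epsilon^2/2 .
\]
Let $\W'$ be the layer with spatial filters $\H_i'=h_i(a\S_s)$. Working in the eigenbasis of $\S_s$,
\[
\|\W'-\W\|_2\le\max_{\lambda\in\operatorname{spec}\S_s}\|\h(a\lambda)-\h(\lambda)\|\le\overline C\,|\ln a|\le\overline C(\epsilon+2\epsilon^2).
\]

The spectra of $a\S_s$ and $\Sh_s$ lie in $[-2\|\S_s\|_2,2\|\S_s\|_2]$. Multiply $h_i$ by a smooth compactly supported function equal to one on this interval. The product lies in the Sobolev space $H^2(\R)$. By the Cauchy--Schwarz inequality, it can be written as $\int e^{\mathrm is\lambda}\varphi_i(s)\,ds$ with $\kappa_i=\int(1+|s|)|\varphi_i(s)|\,ds<\infty$. For symmetric matrices, Duhamel's formula gives $\|e^{\mathrm is\mathbf A}-e^{\mathrm is\mathbf A'}\|_2\le|s|\,\|\mathbf A-\mathbf A'\|_2$. With $\kappa_0=(\sum_i\kappa_i^2)^{1/2}$, we obtain
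\[
\|\Wh-\W'\|_2\le\kappa_0\|\Sh_s-a\S_s\|_2\le\kappa_0\|\S_s\|_2\,\epsilon^2 .
\]
So $\|\Wh-\W\|_2\le\delta_\epsilon$ with $\kappa=2\overline C+\kappa_0\|\S_s\|_2$. Now (\ref{eq:new}) follows from Theorem~\ref{thm:main}(b) and (\ref{eq:Lambda}).

These estimates in fact show that $\sum_i\|(h_i(\Sh_s)-\H_i)x\|^2\le\delta_\epsilon^2\|x\|^2$ for every $x\in\R^N$. Applying this to each column of each $\Z\G_j^\top$ gives the same bound when $\E$ depends on time.

Now assume tightness. Then $\sum_i(\H_i')^2=\sum_i\H_i^2$, and $\sum_i\H_i\H_i'$ is symmetric because the filters commute. So Lemma~\ref{lem:sqrt} applies to the pair $\W,\W'$, and it contributes at most $2\sqrt{c_K\Lambda}\,\delta_\epsilon\|\X\|$.

The identity $\sum_i(\H_i')^2=\sum_i\H_i^2$ also shows that $\{\H_i'\}$ satisfies (\ref{eq:frame}), that $\W'\Pi=0$, and that the $\H'_i$ all annihilate $\one$ exactly when the $\H_i$ do. Thus (\ref{eq:Lambda}) holds for $\W'$ with the same $\Lambda$. Theorem~\ref{thm:main}(b), applied to the pair $\W',\Wh$, contributes at most $3c_K\Lambda\kappa\epsilon^2\|\X\|$. The triangle inequality gives (\ref{eq:newtight}). \qed

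\subsection{Proof of Theorem~\ref{thm:lower}}

We first show that an impulse keeps its energy for a number of layers of order $\log\tau$. Let $f_\emptyset\in\R^T$ be the unit impulse at $t=1$. For a temporal path $p$, define $f_{(p,j)}=|\G_jf_p|$, and put $a_\ell=\sum_{|p|=\ell}\|f_p\|^2$.

\begin{myLem}\label{lem:persist}
Let the temporal bank be $K'$-regular, and put $A=(49+24K')^2$. Then $a_\ell\ge1-25A^\ell/\sqrt\tau$.
\end{myLem}

\begin{proof}
\emph{Kernel decay.} Let
\[
\mathbf k(s)=\frac1{2T}\sum_{-T<k\le T}\g(\pi k/T)\,e^{\mathrm i\pi ks/T}\in\R^{J_t},
\]
an even $2T$-periodic function. For $1\le s\le T$, put $b=\lfloor T/s\rfloor$ and $\zeta=\pi b/T$. Then $s\zeta\in[\frac\pi2,\pi]$, so $|2\cos(s\zeta)-2|\ge2$. Replacing $\g(\omega)$ by the second difference $\g(\omega+\zeta)-2\g(\omega)+\g(\omega-\zeta)$ multiplies $\mathbf k(s)$ by $2\cos(s\zeta)-2$.

At $\omega=\pi k/T$, this second difference always has norm at most $4$. If $|k|\ge2b$, the interval $[\omega-\zeta,\omega+\zeta]$ stays at distance at least $|\omega|/2$ from $2\pi\mathbb Z$, so the norm is at most $4K'b^2/k^2$. The sum of these norms over $k$ is at most $(16+8K')b$. Hence $\|\mathbf k(s)\|\le(4+2K')/s$.

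By even extension, the vector of $(t,s)$ entries of the $\G_j$ is $\mathbf k(t-s)+\mathbf k(t+s-1)$. The distance from $t+s-1$ to $2T\mathbb Z$ is at least $|t-s|$. So for $t\ne s$ this vector has norm at most $(8+4K')/|t-s|$.

\emph{A weighted estimate.} We follow Stein's argument for power weights \citep{stein}. Let $w$ denote multiplication by $t^{1/4}$. Since $|t^{1/4}-s^{1/4}|\le|t-s|\max\{t,s\}^{-3/4}$, the vector of $(t,s)$ entries of the matrices $w\G_jw^{-1}-\G_j$ has norm at most
\[
(8+4K')\,P(t,s),\qquad P(t,s)=s^{-1/4}\max\{t,s\}^{-3/4}.
\]
Comparison with integrals gives $\sum_sP(t,s)s^{-1/2}\le6t^{-1/2}$ and $\sum_tP(t,s)t^{-1/2}\le6s^{-1/2}$. By Schur's test, $\|P\|_2\le6$. Together with (\ref{eq:frame}), this yields $\sum_j\|w\G_jf\|^2\le A\|wf\|^2$. The absolute value preserves the weighted norm, and $\|wf_\emptyset\|=1$. Therefore $\sum_{|p|=\ell}\|wf_p\|^2\le A^\ell$.

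\emph{The energy lost in one layer.} Let $\Pi_0$ project onto the eigenvectors with $k<2T/\tau$. There are at most $3T/\tau$ of them, and their entries are bounded by $\sqrt{2/T}$ after normalization. Splitting $f$ at $t=\tau$ gives
\[
\|\Pi_0f\|\le\Big(\sum_{t>\tau}f(t)^2\Big)^{1/2}+\sqrt{6/\tau}\sum_{t\le\tau}|f(t)|\le(1+\sqrt{12})\,\tau^{-1/4}\|wf\|,
\]
where we used $\sum_{t\le\tau}t^{-1/2}\le2\sqrt\tau$. The bank is tight on the remaining eigenvectors, so
\[
a_\ell-a_{\ell+1}\le\sum_{|p|=\ell}\|\Pi_0f_p\|^2\le25A^\ell/\sqrt\tau .
\]
The claim follows from $a_0=1$ and $\sum_{k<\ell}A^k\le A^\ell$.
\end{proof}

We now prove the theorem. Since $\S_s$ is a projection and $\h(0)=0$, we have $\H_i=h_i(1)\S_s$ and $h_i(\Sh_s)=h_i(1-\epsilon)\S_s$. Thus $\|\Wh-\W\|_2\le\|\h(1-\epsilon)-\h(1)\|=\gamma\epsilon+o(\epsilon)$.

Let $V$ be a set of $\sigma N$ nodes, with $0<\sigma\le\frac12$. Put $r=1-2\sigma$, $u_0=\one_V/\sqrt{|V|}$ and $u_\ell=|\S_su_{\ell-1}|$. Since $|\S_s\one_V|=r\one_V+\sigma\one$ and $\S_s\one=0$, for $\ell\ge1$ we have
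\[
u_\ell=\frac{r^{\ell-1}(r\one_V+\sigma\one)}{\sqrt{|V|}},\qquad\frac{\langle u_\ell,\one\rangle^2}N=\sigma(1+r)^2r^{2\ell-2},
\]
with the convention $0^0=1$.

Take $\X=u_0f_\emptyset^\top$. The tree node with spatial path $(i_1,\dots,i_\ell)$ and temporal path $p$ is $|h_{i_1}(1)\cdots h_{i_\ell}(1)|\,u_\ell f_p^\top$. In the perturbed tree, $1$ is replaced by $1-\epsilon$. Therefore
\begin{equation}\label{eq:exact}
d(\X)^2=\sum_{1\le\ell<L}\big\|\,|\h(1-\epsilon)|^{\otimes\ell}-|\h(1)|^{\otimes\ell}\big\|^2\,\sigma(1+r)^2r^{2\ell-2}\,a_\ell .
\end{equation}
The right derivative of $\epsilon\mapsto|\h(1-\epsilon)|$ at $0$ has norm $\gamma$, and its inner product with the unit vector $|\h(1)|$ is $-\beta$. By the product rule,
\begin{equation}\label{eq:tensor}
\lim_{\epsilon\downarrow0}\epsilon^{-2}\big\|\,|\h(1-\epsilon)|^{\otimes\ell}-|\h(1)|^{\otimes\ell}\big\|^2=\ell\gamma^2+\ell(\ell-1)\beta^2 .
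\end{equation}
Since $|\beta|\le\gamma$, this is at least $\max\{\ell\gamma^2,\ell^2\beta^2\}$.

Let $\tau_0=\max\{50,A\}^4$ and
\[
\ell_*=\min\Big\{L-1,\ \lfloor N/4\rfloor,\ \Big\lfloor\frac{\ln\tau}{4\ln A}\Big\rfloor\Big\}.
\]
Then $\ell_*\ge1$, and $\ell_*\ge c'\Lambda$ with $c'>0$ depending only on $K'$. Lemma~\ref{lem:persist} gives $a_\ell\ge\frac12$ for $\ell\le\ell_*$. Choose $|V|=\lceil N/(4\ell_*)\rceil$, so that $1/(4\ell_*)\le\sigma\le1/(2\ell_*)$. Then $r^{\ell-1}\ge(1-1/\ell_*)^{\ell_*-1}\ge1/e$ for $1\le\ell\le\ell_*$. Keeping only these layers in (\ref{eq:exact}),
\[
\liminf_{\epsilon\downarrow0}\frac{d(\X)^2}{\epsilon^2}\ge\frac1{8e^2\ell_*}\sum_{\ell=1}^{\ell_*}\max\{\ell\gamma^2,\ell^2\beta^2\}\ge\frac{\max\{\gamma^2\ell_*,\ \beta^2\ell_*^2\}}{24e^2}.
\]
Taking square roots completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:log}}

The nonzero eigenvalues of $\S_t$ are $\frac14$ and $\frac34$, so $\G$ is $3$-band-pass with center $\frac14$. The spatial filters are $\H=\I$ and $\widehat\H=\I-\delta\S_s$, where $\delta=\epsilon(1-\epsilon)$. Take
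\[
\X=\begin{pmatrix}2&-4&2\\1&0&-1\end{pmatrix}.
\]
Then $\X\G=\X$, and the unperturbed signals before the absolute value are
\[
\Z_1\G=\frac13\begin{pmatrix}-2&4&-2\\1&-2&1\end{pmatrix},\qquad
\Z_{\ell-1}\G=3^{1-\ell}\begin{pmatrix}-2&4&-2\\-1&2&-1\end{pmatrix}\quad(\ell\ge3).
\]
Both layer maps are nonexpansive, so $\|\widehat\H\Zh_{\ell-1}\G-\Z_{\ell-1}\G\|\le\ell\delta\|\X\|\le6\ell\delta$. For $2\le\ell<\log_6(1/\delta)$ this is less than $3^{1-\ell}$. In this range, the two matrices therefore have the same signs entry by entry.

Let $o=(1,0,-1)^\top$ and $v_\ell=\Zh_\ell o$. Note that $\G o=o$, and that $\Z_\ell o=0$ for $\ell\ge1$. Direct calculation gives $v_1=(\delta,2\delta)^\top$. In the range above, the signs give
\[
v_2=\operatorname{diag}(-1,1)\widehat\H v_1,\qquad v_\ell=-\widehat\H v_{\ell-1}\quad(\ell\ge3).
\]
Since $(-1,1)\widehat\H=(1-\delta)(-1,1)$ and $\one^\top\widehat\H=\one^\top$, we get $|\one^\top v_\ell|=\delta(1-\delta)$. The matrix $\frac12\one o^\top$ has norm one and is fixed by $\Pi$. Testing against it gives
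\[
\|\Pi(\Z_\ell-\Zh_\ell)\|\ge\tfrac12\delta(1-\delta)\qquad\text{for }2\le\ell<\log_6(1/\delta).
\]
Summing the squares proves the claim. \qed

\subsection{Proof of Proposition~\ref{prop:joint}}

Use the notation of the proof of Theorem~\ref{thm:lower}, with $|V|=1$. Then $\sigma=1/N$ and $r\ge\frac12$. Also $\beta=0$, because $\|\h\|=1$ near $1$.

On signals that are constant in time, the joint shift acts as $\S_s$. The filters and the absolute value preserve this class of signals. So for $\X=u_0\one^\top/\sqrt T$, formula (\ref{eq:exact}) holds with $a_\ell=1$. By (\ref{eq:tensor}) and Fatou's lemma,
\[
\liminf_{\epsilon\downarrow0}\frac{d(\X)^2}{\epsilon^2}\ge\gamma^2\sigma(1+r)^2\sum_{\ell\ge1}\ell r^{2\ell-2}=\frac{\gamma^2\sigma}{(1-r)^2}=\frac{\gamma^2N}4 .
\]
The same computation applies to a separable design whose temporal bank is tight on all of $\R^T$, since then $a_\ell=1$ in (\ref{eq:exact}).

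For even $T$, let $f$ be the unit eigenvector of $\S_t$ with $k=T/2$. Its eigenvalue is $\frac12$ and its entries are $\pm T^{-1/2}$. The signal $\X=(\S_su_0)f^\top$ has norm at most one and zero mean along both axes. It is an eigenvector of the joint shift with eigenvalue $\frac32$, and of the perturbed shift with eigenvalue $\frac32-\epsilon$.

All layers from the first on are again constant in time. So (\ref{eq:exact}) holds with $a_\ell=1$ and with the first tensor factors replaced by $|\h(\frac32-\epsilon)|$ and $|\h(\frac32)|$. Every factor is a unit vector for small $\epsilon$, so the terms of the product rule are orthogonal. The limit in (\ref{eq:tensor}) is then at least $(\ell-1)\gamma^2$. Summing as before gives the lower bound $\gamma^2r^2N/4\ge\gamma^2N/16$. \qed

\end{document}
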